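# The identification boundary for nonlinear autoregressions with serially correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An autoregression with serially correlated errors has two sources of persistence, which cannot be told apart when it is linear and the error filter is unrestricted. This paper determines how much nonlinearity is needed to separate them. The autoregression function is linear plus components of at most $d$ lags each, with known Hölder smoothness $s\ge d$. The errors follow an unknown infinite-order autoregression whose innovations have an unknown positive Lipschitz density. We impose moment and summability conditions, but neither stationarity nor mixing. The minimax squared error on a cube, up to an intercept, is of order

$$T^{-2s/(2s+d)}+\min\{1,\ (T\delta^2)^{-1}+T^{-2}\delta^{-4-d/s}\},$$

where $\delta$ is an explicit measure of identification strength. In the partially linear model, $\delta$ is of the order of the distance from linearity. One estimator attains this rate without knowing $\delta$. Uniformly consistent estimation is therefore possible exactly when $\delta\gg T^{-2s/(4s+d)}$. Below this boundary, there are two candidate models that no weight choice averages optimally.

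*JEL classification:* C14, C22, C52

*Keywords:* Minimax rate; Model averaging; Nonlinear autoregression; Serial correlation; Weak identification

## 1. Introduction

Frequentist model averaging chooses weights by minimizing an estimate of the squared error (Hansen, 2007; Hansen and Racine, 2012). Gao et al. (2016) applied this approach to partially linear autoregressions by treating neighboring observations as a subject and leaving the subject out. Their optimality theorem requires the correlation between the errors and the lagged regressors to be at most of order $T^{-1/2}$. They left general serial correlation open and pointed to instrumental variables. However, lagged responses are not valid instruments when the errors are autoregressive, as in their simulations. This raises a question that precedes any choice of weights: when can the data separate the autoregression function from the error dynamics?

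In linear models this is the common factor problem of Sargan (1980). Andrews and Cheng (2012) studied nearly cancelling factors in parametric models. That nonlinear feedback can restore identification is known in control theory (Gustavsson et al., 1977). Xiao et al. (2003) treated nonparametric regression with autocorrelated errors and exogenous regressors, and Linton and Mammen (2008) treated semiparametric distributed lags with parametric filters. In continuous time, Comte and Marie (2019) and Dieball et al. (2026) studied drift estimation under correlated noise. Minimax rates with weak external instruments appear in arXiv:2612.39251. To our knowledge, the amount of nonlinearity needed for the separation has not been determined, nor has the accuracy attainable near that limit.

The current paper settles both questions for partially linear, additive and fully nonparametric autoregressions, under Conditions 1–3 below. These require smoothness $s\ge d$, a regular innovation density, bounded moments and a summable error filter. They allow long memory and some forms of heteroscedasticity. The upper and lower bounds match without logarithmic factors, and give four regimes for the squared error on a cube, up to an intercept.

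| Identification strength $\delta$ | Minimax squared error |
|---|---|
| above $T^{-d/(4s+2d)}$ | $T^{-2s/(2s+d)}$ |
| from $T^{-s/(2s+d)}$ to $T^{-d/(4s+2d)}$ | $(T\delta^2)^{-1}$ |
| from $T^{-2s/(4s+d)}$ to $T^{-s/(2s+d)}$ | $T^{-2}\delta^{-4-d/s}$ |
| below $T^{-2s/(4s+d)}$ | $1$ |

In the first regime, unknown serial correlation does not affect the rate. In the third, a nonlinearity smaller than the nonparametric estimation error still identifies the dynamics. The last boundary coincides with the classical rate for detecting a smooth signal (Ingster and Suslina, 2003).

The proof reduces the problem to a regression with many weak instruments. In the linear model with independent observations, consistency depends on the concentration parameter divided by the square root of the number of instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). That result is the closest precedent for our boundary. Here no instruments are given, and both the reduction and the lower bound must be obtained from one dependent trajectory.

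Several tools are borrowed: sequential model averaging (Yang, 2001) with a multiplicative update in the style of Cesa-Bianchi et al. (2007), Maurey's approximation method (Pisier, 1981), augmented inverse probability weighting (Robins et al., 1994) in online form (van der Laan and Lendle, 2014), split-sample instruments (Angrist and Krueger, 1995), and the integration by parts of Stein (1986).

Section 2 presents the model, the estimator and the minimax theory. Section 3 draws the consequences for model averaging, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Separating dynamics from serial correlation

### 2.1. Model framework

We observe $y_{1-p},\dots,y_T$. With $\mathbf x_t=(y_{t-1},\dots,y_{t-p})'$, the model for $t\ge1$ is

$$y_t=\mu(\mathbf x_t)+\varepsilon_t,\qquad \mu(x)=\beta'x+\sum_{S\in\mathcal S}f_S(x_S), \tag{1}$$

$$\sum_{j=0}^{t-1}\phi_j\varepsilon_{t-j}=\rho_t+v_t,\qquad \phi_0=1. \tag{2}$$

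Here $\mathcal S$ is a known nonempty family of nonempty subsets of $\{1,\dots,p\}$, closed under taking nonempty subsets, and $d=\max_{S\in\mathcal S}|S|$. The model of Gao et al. (2016) is $\mathcal S=\{\{1\}\}$. All singletons give the additive model, and all subsets give the unrestricted model.

The series is adapted to a filtration $(\mathcal F_t)_{t\ge0}$. The initial values and all the $\rho_t$ are $\mathcal F_0$-measurable. The unobserved $\rho_t$ represent the effect of presample errors. Fix known constants $s\ge d$ and $M\ge1$.

**Condition 1.** $|\beta|\le M$ and $|f_S(0)|\le M$. For every $z$, the function $x\mapsto f_S(z+x)-f_S(z)$ has Hölder norm of order $s$ at most $M$ on the unit cube. For integer $s$, this refers to Lipschitz derivatives of order $s-1$.

**Condition 2.** Given $\mathcal F_{t-1}$, $v_t$ has density $q(\cdot,\tau_t)$, where $\tau_t\in[0,1]$ is a known function of $t$, $T$ and $y_{1-p},\dots,y_{t-1}$. The unknown function $q$ is $M$-Lipschitz on $\mathbb R\times[0,1]$ and satisfies $q(x,\tau)\ge M^{-1}e^{-Mx^2}$. Each $q(\cdot,\tau)$ is a density with mean zero and variance at most $M$.

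**Condition 3.** $\sum_{t\le T}E\rho_t^2\le M\sqrt T$ and $\sum_{j\ge1}\omega_j|\phi_j|\le M$, where one of the following cases is specified:

(a) $\omega_j=\log(j+3)$ and $\sup_tE e^{|y_t|/M}\le M$;

(b) $\omega_j=(j+1)^{1/3}$ and $\sup_tE|y_t|^{2d+2}\le M$.

Condition 2 allows independent innovations, a time-varying law ($\tau_t=t/T$), and conditional heteroscedasticity driven by a known index. Condition 3(a) asks for little more than absolute summability of the filter. For example, stationary invertible ARFIMA errors with memory parameter $d_0\in(0,1/2)$ have $\phi_j=O(j^{-1-d_0})$ and autocovariances $O(j^{2d_0-1})$. Then $\rho_t=-\sum_{j\ge t}\phi_j\varepsilon_{t-j}$ has $E\rho_t^2=O(1/t)$, so the restrictions on $\phi$ and $\rho$ hold for large $M$.

Let $\mathcal P_T$ be the set of data generating processes, together with their parameters, that satisfy these conditions. The loss is

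$$\ell(\tilde\mu,\mu)=\min_{c\in\mathbb R}\int_{[0,1]^p}(\tilde\mu-\mu-c)^2dx .$$

Any cube $[a,b]^p$ can be treated by rescaling the series.

### 2.2. Identification strength

Let $\Omega=[0,1]^{4p-1}$, where the coordinate $u_j$ stands for lag $j$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\Pi_{\mathcal D}$ for the projection on a subspace $\mathcal D$. Put $e_j(u)=u_j-1/2$.

For a nonempty set $S$ of lags, let $\mathcal H_S$ consist of the functions of $u_S$ that integrate to zero in each of their variables. If $S=\{j\}$, we also require orthogonality to $e_j$. The constants, the $e_j$ and the spaces $\mathcal H_S$ are mutually orthogonal. On the cube,

$$\mu=c+\sum_{j=1}^p\alpha_je_j+h,\qquad h\in\mathcal N=\bigoplus_{S\in\mathcal S}\mathcal H_S .$$

Let $\mathcal W$ be the sum of the spaces $\mathcal H_{S+j}$ with $S\in\mathcal S$, $j\ge0$ and $\min S+j\le2p$. Its elements depend only on $u_1,\dots,u_{3p-1}$. The lag operator $B$ on $\mathcal W$ relabels $\mathcal H_S$ as $\mathcal H_{S+1}$ if $\min S<2p$, and sends it to zero if $\min S=2p$. Thus $\|B\|\le1$ and $B^{2p}=0$. In particular, every power series in $B$ with constant term one is invertible.

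Put $A(z)=1-\sum_{j=1}^p\alpha_jz^j$, and define

$$H=A(B)^{-1}h,\qquad X_j=(I-\Pi_{\mathcal N})B^jH,\quad j=0,\dots,p .$$

Since $A(B)H\in\mathcal N$,

$$X_0=\alpha_1X_1+\dots+\alpha_pX_p. \tag{3}$$

We shall see that $H$ can be estimated without knowing $\phi$, so (3) is the equation that determines $\alpha$. Writing $Xa=\sum_{j=1}^pa_jX_j$, we define the identification strength as

$$\delta(\mu)=\min_{|a|=1}\|Xa\|. \tag{4}$$

It vanishes exactly when $A(B)^{-1}h=\tilde A(B)^{-1}\tilde h$ for some $\tilde h\in\mathcal N$ and some $\tilde A\ne A$ of the same form. This happens for linear $\mu$. It also happens in the additive model with $p=2$ for $\mu=f(x_1)+\lambda x_1-\lambda f(x_2)$, which has the common factor $1-\lambda B$.

Suppose that $h\in\mathcal H_S$ and that $S+j\notin\mathcal S$ for all $j\ge1$. Then $Xa=A(B)^{-1}\sum_ja_jB^jh$, and $Bh,\dots,B^ph$ are orthogonal with norm $\|h\|$. Hence

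$$\|h\|/\|A(B)\|\le\delta(\mu)\le\|A(B)^{-1}\|\,\|h\|. \tag{5}$$

In the partially linear model, $\delta(\mu)$ is therefore within constant factors of the distance from $\mu$ to the affine functions.

### 2.3. Estimation procedure

We cut the series into subjects of length $4p$. Let $n=\lfloor T/(16p)\rfloor$ and $t_i=4pi$. For $i=1,\dots,4n$, subject $i$ consists of

$$Y_i=y_{t_i},\qquad U_i=(y_{t_i-1},\dots,y_{t_{i-1}+1}).$$

The subjects form four consecutive groups $\mathcal I_1,\dots,\mathcal I_4$ of size $n$. Subject $i$ is used only if its past is moderate:

$$\chi_i=1\{|y_{t_{i-1}-j}|\le\kappa\omega_j\ \text{ for }0\le j<t_{i-1}+p\}.$$

Put $N_r=\sum_{i\in\mathcal I_r}\chi_i$. We take $\kappa$ to be the smallest positive integer for which $\min_rN_r\ge n/2$.

Conditionally on $\mathcal G_{i-1}=\mathcal F_{t_{i-1}}$, let $P_i(u)$ be the density of $U_i$, and let $F_i(u)$ be the mean of $Y_i$ given $U_i=u$. Both are considered on $\Omega$. Let $J$ integrate out $u_1,\dots,u_{3p}$. By (1) and (2),

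$$F_i=G+JF_i,\qquad G=(I-J)\Big\{\sum_{k=0}^{3p-1}\phi_k\mu(u_{k+1},\dots,u_{k+p})-\sum_{k=1}^{3p}\phi_ku_k\Big\}. \tag{6}$$

The function $G$ is nonrandom. It lies in the space $\mathcal V$ spanned by $e_1,\dots,e_{3p}$ and the $\mathcal H_S$ with $|S|\le d$ and $\min S\le3p$. Put $\phi(z)=\sum\phi_jz^j$ and $\pi(z)=\phi(z)A(z)=\sum\pi_lz^l$. Then (6) gives

$$\langle G,e_l\rangle=-\pi_l/12\quad(1\le l\le2p),\qquad \Pi_{\mathcal W}G=\phi(B)h=\pi(B)H. \tag{7}$$

So $G$ determines $H$. Let $C_1$, depending only on $(p,s,M)$, bound $\|G\|_\infty$, $|\alpha|$ and these $|\pi_l|$.

Let $\Pi_K$ be the projection on piecewise polynomials of degree at most $\lceil s\rceil$ in each variable, with $K$ equal cells per axis. It is a tensor product of univariate projections that fix $1$ and $x$. Hence it maps each $\mathcal H_S$ into itself and commutes with $B$ and $\Pi_{\mathcal N}$.

**Step 1: sequential model averaging.** A candidate model is $\vartheta=(\mu^\vartheta,\phi^\vartheta,q^\vartheta)$, with one-step forecast

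$$m_t^\vartheta=\mu^\vartheta(\mathbf x_t)-\sum_{j=1}^{t-1}\phi_j^\vartheta\{y_{t-j}-\mu^\vartheta(\mathbf x_{t-j})\}.$$

For $t_{i-1}<t\le t_i$, an argument $u$ indicates that $U_i$ has been replaced by $u\in\Omega$. The candidate set $\Theta$ is the product of three finite sets.

- $\mu^\vartheta$ ranges over a smallest $T^{-1/4}$-net of the functions allowed by Condition 1, in the supremum norm on $[-T^{1/(4d)},T^{1/(4d)}]^p$.
- $(\phi^\vartheta_1,\dots,\phi^\vartheta_{T-1})$ ranges over the vectors of integer multiples of $1/\lceil\sqrt T\rceil$ with $\sum_j\omega_j|\phi_j^\vartheta|\le3M$.
- $q^\vartheta$ ranges over a smallest $T^{-1/4}$-net of the functions allowed by Condition 2, in the supremum norm on $[-C_\kappa,C_\kappa]\times[0,1]$.

The nets consist of members of the respective classes. The constant $C_\kappa$ bounds $1+|m^\vartheta_t(u)|$ when $\chi_i=1$. It exists because $\mu^\vartheta$ has linear growth and $\omega_{j+p}/\omega_j$ is bounded. Define

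$$P_i^\vartheta(u)=\prod_{l=1}^{4p-1}q^\vartheta\big(u_l-m^\vartheta_{t_i-l}(u),\tau_{t_i-l}(u)\big),\qquad F_i^\vartheta(u)=m^\vartheta_{t_i}(u),$$

$$Q_i(\vartheta)=\chi_i\Big[\|P_i^\vartheta\|^2+1\{U_i\in\Omega\}\big\{(Y_i-F_i^\vartheta(U_i))^2-2P_i^\vartheta(U_i)\big\}\Big].$$

Starting from uniform weights $w_1$, set

$$z_i(\vartheta)=\eta\Big\{Q_i(\vartheta)-\sum_{\vartheta'}w_i(\vartheta')Q_i(\vartheta')\Big\},\qquad w_{i+1}(\vartheta)\propto w_i(\vartheta)\{1-z_i(\vartheta)+z_i(\vartheta)^2\}.$$

Here $\eta>0$ is a small constant depending on $(p,s,M,\kappa)$, chosen in Lemma 1. Let $\widehat P_i$ and $\widehat F_i$ be the $w_i$-averages of $P_i^\vartheta$ and $F_i^\vartheta$. Both are $\mathcal G_{i-1}$-measurable.

**Step 2: bias correction.** For $\psi\in\mathcal V$, estimate $\langle\psi,G\rangle$ from group $r$ by

$$\widehat L_r(\psi)=\frac1{N_r}\sum_{i\in\mathcal I_r}\chi_i\Big[\langle\psi,\widetilde F_i\rangle+1\{U_i\in\Omega\}\frac{\psi(U_i)}{\widehat P_i(U_i)}\{Y_i-\widetilde F_i(U_i)\}\Big].$$

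In group 1, take $\widetilde F_i=\widehat F_i$. Let $\bar G$ be $\sum_k\widehat L_1(\psi_k)\psi_k$ truncated to $[-C_1,C_1]$, where $(\psi_k)$ is an orthonormal basis of $\Pi_{K_0}\mathcal V$ and $K_0=\lceil T^{1/(4d)}\rceil$. In the other groups, take $\widetilde F_i=\bar G+J\widehat F_i$.

Let $\widehat\pi_0=1$. For $1\le l\le2p$, let $\widehat\pi_l$ be $-12\widehat L_2(e_l)$ truncated to $[-C_1,C_1]$. For a finite-dimensional $\mathcal D\subset\mathcal W$ with orthonormal basis $(\psi_k)$, estimate $\Pi_{\mathcal D}B^jH$ by

$$\widehat H_{r,j}^{\mathcal D}=\sum_k\widehat L_r\big(\{B^j\widehat\pi(B)^{-1}\}^*\psi_k\big)\psi_k,$$

where $*$ denotes the adjoint on $\mathcal W$.

**Step 3: instruments.** Let $K$ range over $1,2,4,\dots$ up to $\bar K=T^{2/(4s+d)}$, and let $\mathcal Z_K=\Pi_K(\mathcal W\ominus\mathcal N)$. Group 2 proposes the instrument space

$$\mathcal D_K=\operatorname{span}\{\widehat H_{2,1}^{\mathcal Z_K},\dots,\widehat H_{2,p}^{\mathcal Z_K}\}.$$

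Group 3 selects $\widehat K$ to maximize $\widehat\gamma_K-\mathrm{pen}_K$, where

$$\widehat\gamma_K=\min_{|a|=1}\Big\|\sum_{j=1}^pa_j\widehat H_{3,j}^{\mathcal D_K}\Big\|,\qquad \mathrm{pen}_K=\Big(\frac{\bar K}{KT}\Big)^{1/2}.$$

Group 4 solves (3) with these instruments:

$$\widehat\alpha\in\arg\min_{|a|\le C_1}\Big\|\widehat H_{4,0}^{\mathcal D_{\widehat K}}-\sum_{j=1}^pa_j\widehat H_{4,j}^{\mathcal D_{\widehat K}}\Big\|.$$

Finally, for a nonrandom finite-dimensional $\mathcal D\subset\mathcal N$, put

$$\widehat\mu_{\mathcal D}=\sum_{j=1}^p\widehat\alpha_je_j+\widehat H^{\mathcal D}_{2,0}-\sum_{j=1}^p\widehat\alpha_j\widehat H^{\mathcal D}_{2,j}. \tag{8}$$

Our estimator $\widehat\mu$ is (8) with $\mathcal D=\Pi_K\mathcal N$ and $K=\lceil T^{1/(2s+d)}\rceil$. No step uses $\delta(\mu)$.

### 2.4. Minimax optimality

Define

$$\Delta_T(\delta)=\min\Big\{1,\ \frac1{T\delta^2}+\frac1{T^2\delta^{4+d/s}}\Big\},\qquad r_T(\delta)=T^{-2s/(2s+d)}+\Delta_T(\delta),$$

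with $\Delta_T(0)=1$. Let $\mathcal P_T(\delta)$ be the part of $\mathcal P_T$ on which $\delta(\mu)\ge\delta$. Throughout, $O_p$ statements refer to $T\to\infty$ and hold uniformly over $\mathcal P_T$.

**Theorem 2.1.** *Under Conditions 1–3 with $s\ge d$,*

$$|\widehat\alpha-\alpha|^2=O_p\{\Delta_T(\delta(\mu))\},\qquad \ell(\widehat\mu,\mu)=O_p\{r_T(\delta(\mu))\}.$$

**Theorem 2.2.** *Let $s\ge d$. There are positive constants $M_0,T_0,\delta_0,c$, depending only on $(p,s)$, such that for $M\ge M_0$, $T\ge T_0$ and $0\le\delta\le\delta_0$,*

$$\inf_{\tilde\alpha}\sup_{\mathcal P_T(\delta)}\Pr\{|\tilde\alpha-\alpha|^2\ge c\Delta_T(\delta)\}\ge\frac14,\qquad \inf_{\tilde\mu}\sup_{\mathcal P_T(\delta)}\Pr\{\ell(\tilde\mu,\mu)\ge c\,r_T(\delta)\}\ge\frac14 .$$

*The infima are over all estimators. The bounds remain true when the errors are known to be Gaussian AR(1) with unit innovation variance.*

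**Proof.** Both theorems are proved in the Appendix.

Put $\delta_T^*=T^{-2s/(4s+d)}$. For $M\ge M_0$ and $\delta_T\le\delta_0$, the theorems show that a uniformly consistent estimator over $\mathcal P_T(\delta_T)$ exists if and only if $\delta_T/\delta_T^*\to\infty$. They also show that an unknown infinite-order filter costs no more, in rate, than one unknown autocorrelation. If $\delta(\mu)$ is bounded away from zero, the linear coefficients are estimated at the rate $\sqrt T$, even under the long memory allowed by Condition 3.

## 3. Model averaging under serial correlation

Consider finitely many candidate estimators $\widehat\mu^{(k)}$, which may depend on the whole sample in any way. Assume that their restrictions to the cube lie in $\operatorname{span}\{1,e_1,\dots,e_p\}\oplus\mathcal D$, where $\mathcal D\subset\mathcal N$ is nonrandom of dimension $\nu$. The penalized spline fits of Gao et al. (2016), with fixed knots, have this form with fixed $\nu$.

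For $\mathbf w$ in the unit simplex, let

$$\widehat\mu(\mathbf w)=\sum_kw_k\widehat\mu^{(k)},\qquad L_T(\mathbf w)=\ell(\widehat\mu(\mathbf w),\mu),\qquad \xi_T=\inf_{\mathbf w}L_T(\mathbf w).$$

Choose $\widehat{\mathbf w}$ to minimize the quadratic criterion $\ell(\widehat\mu(\mathbf w),\widehat\mu_{\mathcal D})$.

**Theorem 3.1.** *Let Conditions 1–3 hold with $s\ge d$.*

*(i) The weights satisfy*

$$L_T(\widehat{\mathbf w})^{1/2}\le\xi_T^{1/2}+O_p\big[\{\nu/T+\Delta_T(\delta(\mu))\}^{1/2}\big].$$

*In particular, $L_T(\widehat{\mathbf w})/\xi_T\xrightarrow{p}1$ whenever $\{\nu/T+\Delta_T(\delta(\mu))\}/\xi_T\xrightarrow{p}0$.*

*(ii) Let $M\ge M_0$ and $\delta_T=O(\delta_T^*)$. There is $c>0$ such that, for all large $T$, two nonrandom linear candidates exist for which every weight choice $\widetilde{\mathbf w}$ has*

$$\sup_{\mathcal P_T(\delta_T)}\Pr\{L_T(\widetilde{\mathbf w})\ge2\xi_T\ge c\}\ge1/4 .$$

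**Proof.** The proof is in the Appendix.

Thus, for fixed $\nu$ and $\xi_T$ bounded away from zero, optimal weights can be guaranteed exactly above the boundary $\delta_T^*$. The loss here is integrated over the cube, up to an intercept, whereas Gao et al. (2016) use the in-sample loss.

## 4. Conclusion

Under Conditions 1–3, the quantity $\delta(\mu)$ determines the worst-case accuracy with which an autoregression can be separated from the serial correlation of its errors. In the partially linear model, separation becomes possible at the scale of signal detection, before the nonlinearity itself can be estimated accurately.

The estimator is designed to establish what is attainable. It uses $s$ and $M$, and Step 1 averages up to $\exp(C\sqrt T)$ candidates, so it is not a practical algorithm. We have not treated $s<d$, the intercept, or losses over the whole state space. Fast algorithms and limit distributions near the boundary remain open.

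## Appendix

The constants $C$ and $c$ may change from line to line. In the upper bounds they depend only on $(p,s,M,\kappa)$, and in the lower bounds only on $(p,s)$.

We first remove the randomness of $\kappa$. For fixed $\kappa$, a union bound gives $\Pr(\chi_i=0)\le M\sum_{j\ge0}(j+3)^{-\kappa/M}$ in case (a), and $\Pr(\chi_i=0)\le C\kappa^{-4}$ in case (b), with $C$ free of $\kappa$. By Markov's inequality, the event $\mathcal E=\{\min_rN_r\ge n/2\}$ has probability tending to one as $\kappa\to\infty$, uniformly. The selected $\kappa$ is thus $O_p(1)$. It suffices to prove the upper bounds on $\mathcal E$ for each fixed $\kappa$, and we do so.

We use two standard properties of piecewise polynomials. If $f$ has bounded Hölder norm of order $s$, and $(\psi_k)$ is an orthonormal basis of $\Pi_K\mathcal V$, then

$$\|f-\Pi_Kf\|_\infty\le CK^{-s},\qquad \sup_u\sum_k\psi_k(u)^2\le CK^d. \tag{A.1}$$

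The first follows from Taylor's theorem on each cell. The second holds because $\Pi_K\mathcal V$ is an orthogonal sum of boundedly many spaces of piecewise polynomials in at most $d$ variables. It implies $\dim\Pi_K\mathcal V\le CK^d$. The first bound applies to $G$, $h$ and the $X_j$, since integrating out or relabeling variables preserves Hölder bounds.

**Lemma 1.** *For sufficiently small $\eta$,*

$$E\sum_{i=1}^{4n}\chi_i\big(\|\widehat P_i-P_i\|^2+\|\widehat F_i-F_i\|^2\big)\le C\sqrt T.$$

**Proof.** A Lipschitz density is bounded. Hence, when $\chi_i=1$, we have on $\Omega$

$$c\le P_i^\vartheta\le C,\quad P_i\le C,\quad |F_i^\vartheta|\le C,\quad |F_i|\le C+|\rho_{t_i}|. \tag{A.2}$$

Define

$$R_i(\vartheta)=\chi_i\int_\Omega\{(P_i^\vartheta-P_i)^2+P_i(F_i^\vartheta-F_i)^2\},\qquad \bar R_i=\sum_\vartheta w_i(\vartheta)R_i(\vartheta).$$

*Size of $\Theta$.* A Hölder ball of order $s$ on a bounded $k$-dimensional box has $\epsilon$-entropy at most $C\epsilon^{-k/s}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). With order one, $k=2$ and $\epsilon=T^{-1/4}$, the net for $q$ has log-cardinality at most $C\sqrt T$.

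For each $f_S$ there are at most $CT^{1/4}$ unit cubes to cover. Each costs at most $C\log T+CT^{d/(4s)}\le CT^{1/4}$, and $\beta$ costs $C\log T$.

With $k_T=\lceil\sqrt T\rceil$, the number of filters is at most

$$e^{6Mk_T}\prod_{j\ge1}\sum_{m\in\mathbb Z}e^{-2\omega_j|m|}\le Ce^{6Mk_T}.$$

Therefore $\log|\Theta|\le C\sqrt T$.

*A good candidate.* Let $\mu^0$ and $q^0$ be net points nearest to $\mu$ and $q$. In this paragraph, $u$ is uniform on $\Omega$ and independent of the data, and $E$ includes it. The series with $U_i$ replaced by $u$ still has bounded moments of order $2d+2$. Linear growth gives, for each of its lag vectors $\mathbf x$,

$$E(\mu^0-\mu)^2(\mathbf x)\le T^{-1/2}+CE\big[|\mathbf x|^21\{|\mathbf x|>T^{1/(4d)}\}\big]\le CT^{-1/2}. \tag{A.3}$$

Round each $\phi_j$, $1\le j<T$, independently and without bias to an adjacent multiple $\phi_j^0$ of $1/k_T$. Then $|\phi^0_j|$ has mean $|\phi_j|$, and $\phi_j^0$ has variance at most $|\phi_j|/k_T$. The averages over the rounding of

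$$\sum_j\omega_j|\phi_j^0|\qquad\text{and}\qquad\sum_{t\le t_{4n}}E\Big\{\sum_{j=1}^{t-1}(\phi_j^0-\phi_j)\varepsilon_{t-j}(u)\Big\}^2$$

are thus at most $M$ and $C\sqrt T$. By Markov's inequality, some rounding makes both at most three times these bounds. Fix it, and let $\vartheta_0=(\mu^0,\phi^0,q^0)\in\Theta$.

Let $m_t$ be the forecast formed from the true $(\mu,\phi)$, so that $y_t=m_t+\rho_t+v_t$. With $\phi_0^0=1$,

$$m_t^{\vartheta_0}-m_t=\sum_{j=0}^{t-1}\phi_j^0(\mu^0-\mu)(\mathbf x_{t-j})-\sum_{j=1}^{t-1}(\phi^0_j-\phi_j)\varepsilon_{t-j}.$$

Minkowski's inequality and (A.3) give $\sum_tE\{m_t^{\vartheta_0}(u)-m_t(u)\}^2\le C\sqrt T$. Since $q$ is bounded and Lipschitz,

$$R_i(\vartheta_0)\le C\sum_{t_{i-1}<t\le t_i}\big(T^{-1/2}+\|m_t^{\vartheta_0}-m_t\|^2+\rho_t^2\big).$$

Hence $\sum_iER_i(\vartheta_0)\le C\sqrt T$.

*The weights.* The conditional mean $E\{Q_i(\vartheta)\mid\mathcal G_{i-1}\}$ equals $R_i(\vartheta)$ plus a term free of $\vartheta$. Factoring the differences of squares, and using (A.2) and the variance bound, gives

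$$E[\{Q_i(\vartheta)-Q_i(\vartheta')\}^2\mid\mathcal G_{i-1}]\le C\{R_i(\vartheta)+R_i(\vartheta')+\rho_{t_i}^2\}.$$

Thus $z_i(\vartheta)$ has conditional mean $\eta\{R_i(\vartheta)-\bar R_i\}$. Its conditional second moment is at most $C\eta^2\{R_i(\vartheta)+\bar R_i+\rho_{t_i}^2\}$.

The normalizing factor in the update is $1+\sum_\vartheta w_i(\vartheta)z_i(\vartheta)^2$. Also $\log(1-z+z^2)\ge-z-z^2$, because $(1-z+z^2)(1+z+z^2)\ge1$. From $w_{4n+1}(\vartheta_0)\le1$ we obtain

$$-\sum_iz_i(\vartheta_0)\le\log|\Theta|+\sum_i\Big\{z_i(\vartheta_0)^2+\sum_\vartheta w_i(\vartheta)z_i(\vartheta)^2\Big\}.$$

Taking expectations,

$$\eta\sum_iE\{\bar R_i-R_i(\vartheta_0)\}\le\log|\Theta|+C\eta^2\sum_iE\{\bar R_i+R_i(\vartheta_0)+\rho^2_{t_i}\}.$$

With $\eta\le1/(2C)$, this gives $\sum_iE\bar R_i\le C\sqrt T$.

By convexity, $\chi_i\int\{(\widehat P_i-P_i)^2+P_i(\widehat F_i-F_i)^2\}\le\bar R_i$. It remains to remove the factor $P_i$. With $c$ as in (A.2), on the set where $P_i<c/2$ we have $|\widehat P_i-P_i|\ge c/2$. There, (A.2) gives $(\widehat F_i-F_i)^2\le C(\widehat P_i-P_i)^2+2\rho_{t_i}^2$. Hence $\chi_i\|\widehat F_i-F_i\|^2\le C(\bar R_i+\rho_{t_i}^2)$, and the lemma follows. ∎

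**Lemma 2.** *There is $\zeta_0=O_p(T^{-1/2})$ with the following property. Let $r\in\{2,3,4\}$. Let $\mathcal D\subset\mathcal W$ be determined before group $r$, with dimension at most a nonrandom $\nu$. Then, on $\mathcal E$,*

$$\max_{0\le j\le p}\|\widehat H^{\mathcal D}_{r,j}-\Pi_{\mathcal D}B^jH\|\le\zeta_r(\mathcal D)+\sqrt\nu\,\zeta_0,$$

*where $\zeta_r(\mathcal D)\ge0$ and $E\zeta_r(\mathcal D)^2\le C\nu/T$.*

**Proof.** For $\psi\in\mathcal V$, (6) gives $\langle\psi,F_i\rangle=\langle\psi,G\rangle$. Subtracting conditional means from the summands of $\widehat L_r$ yields, for $1\le r\le4$,

$$N_r\{\widehat L_r(\psi)-\langle\psi,G\rangle\}=\mathbb M_r(\psi)+\langle\psi,\Gamma_r\rangle, \tag{A.4}$$

$$\Gamma_r=\sum_{i\in\mathcal I_r}\chi_i\Big(\frac{P_i}{\widehat P_i}-1\Big)(F_i-\widetilde F_i).$$

The term $\mathbb M_r(\psi)$ is linear in $\psi$. If $\psi$ is determined before group $r$ and $\|\psi\|\le1$, it is a sum of martingale differences. By (A.2) their conditional variances are at most $C(1+\rho_{t_i}^2)$, so

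$$E\,\mathbb M_r(\psi)^2\le CT. \tag{A.5}$$

Lemma 1 gives $E\|\Gamma_1\|_1\le C\sqrt T$. By (A.1), (A.4), (A.5) and the Cauchy–Schwarz inequality, on $\mathcal E$,

$$\|\bar G-G\|_\infty\le CK_0^{-s}+\frac{CK_0^{d/2}}T\Big\{\sum_k\mathbb M_1(\psi_k)^2\Big\}^{1/2}+\frac{CK_0^d}T\|\Gamma_1\|_1=O_p(T^{-1/4}). \tag{A.6}$$

Here we used $s\ge d$ and the fact that truncation cannot increase the error.

In the later groups, $F_i-\widetilde F_i=(G-\bar G)+J(F_i-\widehat F_i)$. Let $\psi$ be any function of $u_1,\dots,u_{3p}$ with $\|\psi\|\le1$. Then $\psi$ and $J(F_i-\widehat F_i)$ depend on disjoint sets of variables, so

$$\|\psi\,(F_i-\widetilde F_i)\|\le\|G-\bar G\|_\infty+\|F_i-\widehat F_i\|.$$

By Lemma 1 and (A.6), simultaneously for all such $\psi$ and $r\ge2$,

$$|\langle\psi,\Gamma_r\rangle|\le C\sum_i\chi_i\|P_i-\widehat P_i\|\big(\|G-\bar G\|_\infty+\|F_i-\widehat F_i\|\big)=O_p(\sqrt T). \tag{A.7}$$

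This applies to the unit ball of $\mathcal W$ and to $e_1,\dots,e_{2p}$. In particular, $\widehat\pi_l-\pi_l=O_p(T^{-1/2})$.

Since $B^{2p}=0$, the operator $\widehat\pi(B)^{-1}$ is a polynomial in $B$ with bounded coefficients. It differs from $\pi(B)^{-1}$ by $O_p(T^{-1/2})$ in norm. By (7), (A.4) and (A.7), the $k$th coordinate of $\widehat H^{\mathcal D}_{r,j}-\Pi_{\mathcal D}B^jH$ is at most

$$CT^{-1}\sum_{m=0}^{2p-1}|\mathbb M_r(B^{*m}\psi_k)|+\zeta_0$$

in absolute value, where $\zeta_0=O_p(T^{-1/2})$ does not depend on $\mathcal D$ or $k$. Take $\zeta_r(\mathcal D)=CT^{-1}\{\sum_{k,m}\mathbb M_r(B^{*m}\psi_k)^2\}^{1/2}$ and apply (A.5). ∎

For the lower bounds, choose $S_0\in\mathcal S$ with the largest minimum among the sets of size $d$. Then (5) applies to $\mathcal H_{S_0}$. Fix a smooth function $\psi$ supported in $(0,1)$, with unit $L^2$ norm and orthogonal to $1$ and $x$. Given $K$, put $\nu=K^d$ and

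$$\psi_k(x)=\prod_{j\in S_0}\sqrt K\,\psi(Kx_j-k_j),\quad k\in\{0,\dots,K-1\}^{S_0},\qquad h_b=\sum_kb_k\psi_k .$$

The $\psi_k$ are orthonormal in $\mathcal H_{S_0}$ and have disjoint supports. The Hölder norm of $h_b$ is at most $CK^{s+d/2}\max_k|b_k|$. Consider

$$y_t=\theta y_{t-1}+h_b(\mathbf x_t)-\lambda h_b(\mathbf x_{t-1})+v_t,\qquad 0\le\lambda\le\theta\le1/2, \tag{A.8}$$

with independent standard normal $v_t$, and $y_t=0$ for $t\le0$.

**Lemma 3.** *Let $\nu\le T$. Let $\mathbb Q_\lambda$ be the law of the sample from (A.8) when $b$ is uniform on $[-\sigma,\sigma]^\nu$. The total variation distance satisfies*

$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_\theta)^2\le C\theta^2\min\{T\nu\sigma^2,\ T^2\nu\sigma^4\}.$$

**Proof.** Put $\Psi_t=(\psi_k(\mathbf x_t))_k$ and $Z_t=\Psi_t-\lambda\Psi_{t-1}$. Both are determined by time $t-1$, and $|\Psi_t|^2\le C\nu$. Given $b$, each conditional density of $y_t$ is at most one. Integrating out the $d$ arguments of $\Psi_t$ in turn, starting with the latest, gives

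$$E(g'\Psi_t)^2\le E|g|^2 \tag{A.9}$$

for every vector $g$ determined by $b$ and the observations up to time $t-p-1$. If an argument is a presample value, then $\Psi_t=0$ and (A.9) is trivial.

Let $p_{\lambda,b}$ be the likelihood, and regard $v_t=y_t-\theta y_{t-1}-b'Z_t$ as a function of $(y,b,\lambda)$. Define

$$V_t=\sum_{m=1}^tZ_mv_m,\qquad W_t=\sum_{m=1}^t\Psi_{m-1}v_m,$$

with empty sums equal to zero. Then

$$\partial_\lambda\log p_{\lambda,b}=-b'W_T,\qquad \nabla_b\log p_{\lambda,b}=V_T,\qquad \partial_{b_k}W_{T,k}=-\sum_t\Psi_{t-1,k}Z_{t,k}.$$

The score of $\mathbb Q_\lambda$ is $-E(b'W_T\mid y)$. By (A.9), its second moment $I(\lambda)$ is at most $E(b'W_T)^2\le T\nu\sigma^2$.

For the second bound, let $\Lambda$ be diagonal with entries $(\sigma^2-b_k^2)/2$. The $k$th entry has derivative $-b_k$ and vanishes at $b_k=\pm\sigma$. Integration by parts in each $b_k$ gives

$$E(b'W_T\mid y)=E(\Xi\mid y),\qquad \Xi=W_T'\Lambda V_T-\sum_t\Psi_{t-1}'\Lambda Z_t .$$

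Given $b$, the variable $\Xi$ is a sum of martingale differences:

$$\Xi=\sum_t\Big\{v_t\big(\Psi_{t-1}'\Lambda V_{t-1}+Z_t'\Lambda W_{t-1}\big)+(v_t^2-1)\Psi_{t-1}'\Lambda Z_t\Big\}.$$

We have $E|V_t|^2+E|W_t|^2\le CT\nu$. Split $V_{t-1}$ and $W_{t-1}$ at time $t-p-2$. By (A.9), the earlier parts contribute at most $C\sigma^4T\nu$ to the second moment of the $t$th summand. The later parts have at most $p+1$ terms each. Together with the term in $v_t^2-1$, they contribute at most $C\sigma^4\nu^2$. Hence

$$I(\lambda)\le E\Xi^2\le C\sigma^4(T^2\nu+T\nu^2)\le CT^2\nu\sigma^4 .$$

The lemma follows from $\mathrm{TV}(\mathbb Q_0,\mathbb Q_\theta)\le\frac12\int_0^\theta I(\lambda)^{1/2}d\lambda$. ∎

**Proof of Theorem 2.1.** Write $\delta=\delta(\mu)$ and $\Delta=\Delta_T(\delta)$. Since $|\widehat\alpha-\alpha|\le2C_1$, the first assertion is trivial when $\Delta$ exceeds a fixed positive number. We may therefore assume that $\Delta$ is as small as needed, given the tolerance in the $O_p$ statement. Let

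$$\gamma_K=\min_{|a|=1}\|\Pi_{\mathcal D_K}Xa\|.$$

*A good resolution.* By (A.1), there is a constant $C_0\ge\delta$ such that $\|Xa-\Pi_KXa\|\le C_0K^{-s}$ for all unit $a$. Let $K_*$ be the smallest power of two with $C_0K_*^{-s}\le\delta/2$. Then $K_*\asymp\delta^{-1/s}$ and

$$\Delta\asymp K_*^{2s}/T+(K_*/\bar K)^{4s+d}.$$

Small $\Delta$ therefore forces $K_*\le\bar K$. Since $\bar K^{2s}\le T$ and $s\ge1$, we then have $\Delta\le C(K_*/\bar K)^2$. Thus

$$\sqrt T\,\mathrm{pen}_{K_*}\le C\Delta^{-1/4}. \tag{A.10}$$

For unit $a$, put $x=\|\Pi_{K_*}Xa\|\ge\delta/2$ and $\widehat Xa=\sum_ja_j\widehat H_{2,j}^{\mathcal Z_{K_*}}\in\mathcal D_{K_*}$. Let $\mathcal D'\subset\mathcal Z_{K_*}$ be the nonrandom span of $\Pi_{K_*}X_1,\dots,\Pi_{K_*}X_p$. By linearity, $\Pi_{\mathcal D'}\widehat H_{2,j}^{\mathcal Z_{K_*}}=\widehat H_{2,j}^{\mathcal D'}$.

Apply Lemma 2 to $\mathcal Z_{K_*}$ and to $\mathcal D'$. There is a constant $C_2$, depending on the tolerance, such that outside an event of small probability, for all unit $a$,

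$$\|\widehat Xa\|\le x+C_2(K_*^d/T)^{1/2},\qquad \langle\widehat Xa,Xa\rangle\ge x^2-C_2xT^{-1/2}.$$

Because $T\delta^2\ge1/\Delta$, the last expression is at least $x^2/2$ for small $\Delta$. Hence

$$\|\Pi_{\mathcal D_{K_*}}Xa\|\ge\frac{\langle\widehat Xa,Xa\rangle}{\|\widehat Xa\|}\ge\frac{x^2/2}{x+C_2(K_*^d/T)^{1/2}}.$$

The right side increases in $x$. Substituting $x=\delta/2$ gives

$$\sqrt T\,\gamma_{K_*}\ge c_2\Delta^{-1/2}, \tag{A.11}$$

where $c_2>0$ depends on $C_2$.

*Selection.* Lemma 2 for group 3 gives, for every $K$ in the grid,

$$|\widehat\gamma_K-\gamma_K|\le\sqrt p\,\zeta_3(\mathcal D_K)+p\zeta_0\le\mathrm{pen}_K+\zeta_*,$$

$$\zeta_*=p\zeta_0+p\sum_K\zeta_3(\mathcal D_K)^2/\mathrm{pen}_K .$$

The sum has mean at most $CT^{-1/2}\sum_K(K/\bar K)^{1/2}\le CT^{-1/2}$, so $\zeta_*=O_p(T^{-1/2})$. By the definition of $\widehat K$,

$$\gamma_{\widehat K}\ge\widehat\gamma_{\widehat K}-\mathrm{pen}_{\widehat K}-\zeta_*\ge\widehat\gamma_{K_*}-\mathrm{pen}_{K_*}-\zeta_*\ge\gamma_{K_*}-2\,\mathrm{pen}_{K_*}-2\zeta_* .$$

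By (A.10) and (A.11), $\sqrt T\gamma_{\widehat K}\ge c_2\Delta^{-1/2}/2$ outside an event of small probability, provided that $\Delta$ is small.

*Estimation.* Apply Lemma 2 for group 4 to $\mathcal D_{\widehat K}$. By (3), the criterion defining $\widehat\alpha$ differs from $\|\Pi_{\mathcal D_{\widehat K}}X(\alpha-a)\|$ by $O_p(T^{-1/2})$, uniformly in $|a|\le C_1$. Comparing its values at $\widehat\alpha$ and $\alpha$ gives $\gamma_{\widehat K}|\widehat\alpha-\alpha|=O_p(T^{-1/2})$. Therefore $|\widehat\alpha-\alpha|^2=O_p(\Delta)$.

Now let $\Delta$ be arbitrary, and let $\mathcal D\subset\mathcal N$ be nonrandom of dimension $\nu$. Put $\mu_{\mathcal D}=\sum_j\alpha_je_j+\Pi_{\mathcal D}h$. Since $h=H-\sum_j\alpha_jB^jH$ and $\|H\|\le C$, (8) and Lemma 2 give

$$\|\widehat\mu_{\mathcal D}-\mu_{\mathcal D}\|^2=O_p(\nu/T+\Delta). \tag{A.12}$$

For $\mathcal D=\Pi_K\mathcal N$, (A.1) gives $\nu\le CK^d$ and $\|h-\Pi_{\mathcal D}h\|^2\le CK^{-2s}$. The choice $K=\lceil T^{1/(2s+d)}\rceil$ proves the second assertion. ∎

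**Proof of Theorem 2.2.** If $\delta\le\delta_T^*$, then $\Delta_T(\delta)=\Delta_T(\delta_T^*)=1$ and $\mathcal P_T(\delta)\supset\mathcal P_T(\delta_T^*)$. For large $T$ we may therefore assume $\delta_T^*\le\delta\le\delta_0$.

In Lemma 3, take $K=\lfloor c_3\delta^{-1/s}\rfloor$ and $\nu\sigma^2=24\delta^2$. Choose $c_3\le1$ so small that every $h_b$ has Hölder norm at most one. Then choose $\delta_0$ so small that $\nu\ge100$. We have $\nu\asymp\delta^{-d/s}$ and $\nu\le T$, so

$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_\theta)^2\le C\theta^2\min\{T\delta^2,\ T^2\delta^{4+d/s}\}\le C\theta^2/\Delta_T(\delta).$$

With $\theta=c_4\Delta_T(\delta)^{1/2}$ and $c_4\le1/2$ small, the distance is at most $0.1$.

Both endpoints of (A.8) have the form (1)–(2), with $\rho_t=0$.

- At $\lambda=0$, $\mu(x)=\theta x_1+h_b(x)$ and $\phi(z)=1$, so $\alpha_1=\theta$.
- At $\lambda=\theta$, $\mu=h_b$ and $\phi(z)=1-\theta z$, so $\alpha_1=0$.

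In both cases $|y_t-\sum_{j=0}^{t-1}\theta^jv_{t-j}|\le3$. Conditions 1–3 thus hold for large $M_0$, in either case of Condition 3.

By (5), $\delta(\mu)\ge|b|/2$. The variable $|b|^2$ has mean $8\delta^2$ and variance $4\nu\sigma^4/45$. Chebyshev's inequality gives $\Pr(|b|<2\delta)\le3.2/\nu\le0.032$. Both mixtures therefore put mass at least $0.968$ on $\mathcal P_T(\delta)$.

For any estimator, the event $|\tilde\alpha_1-\alpha_1|\ge\theta/2$ has probability at least $(1-0.1)/2$ under one of the two mixtures. Hence some process in $\mathcal P_T(\delta)$ of one of the two forms has

$$\Pr\{|\tilde\alpha_1-\alpha_1|\ge\theta/2\}\ge0.4. \tag{A.13}$$

This proves the first assertion. Given $\tilde\mu$, take $\tilde\alpha_1=12\langle\tilde\mu,e_1\rangle$. Then $\ell(\tilde\mu,\mu)\ge(\tilde\alpha_1-\alpha_1)^2/12$, which gives the lower bound $c\Delta_T(\delta)$ for the loss.

For the other term of $r_T$, take independent standard normal errors, zero initial values, $K=\lceil T^{1/(2s+d)}\rceil$, and

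$$\mu=h^\circ+h_b,\qquad h^\circ=2\delta_0\prod_{j\in S_0}\psi(x_j),\qquad b_k=\pm c_5T^{-1/2}.$$

For small $\delta_0$ and $c_5\le0.1$, these functions have Hölder norm at most one. By (5), $\delta(\mu)=\|h^\circ+h_b\|\ge\delta_0$ for large $T$. By (A.9), two laws that differ in one sign have Kullback–Leibler divergence at most $2c_5^2$. Their total variation distance is then at most $0.1$, by Pinsker's inequality.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now shows that, for some $b$, the signs of the $\langle\tilde\mu-h^\circ,\psi_k\rangle$ contain at least $\nu(1-0.1)/2$ errors in expectation. There are at most $\nu$ errors, so there are at least $\nu/5$ with probability at least $1/4$. On that event,

$$\ell(\tilde\mu,\mu)\ge c_5^2\nu/(5T)\ge cT^{-2s/(2s+d)}.$$

The larger of the two terms of $r_T(\delta)$ is at least half their sum, which completes the proof. ∎

**Proof of Theorem 3.1.** (i) Work in $L^2([0,1]^p)$ modulo constants. The averages $\widehat\mu(\mathbf w)$ form a compact convex set, and $\widehat\mu(\widehat{\mathbf w})$ is the projection of $\widehat\mu_{\mathcal D}$ on it. The difference $\mu-\mu_{\mathcal D}$ is orthogonal to the space containing this set. So the best average is the projection of $\mu_{\mathcal D}$ on the same set. Projection on a convex set does not increase distances, and hence

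$$L_T(\widehat{\mathbf w})^{1/2}\le\xi_T^{1/2}+\|\widehat\mu_{\mathcal D}-\mu_{\mathcal D}\|.$$

The claim follows from (A.12).

(ii) Use the construction leading to (A.13), with $\delta=\max(\delta_T,\delta_T^*)$. Then $\theta$ is bounded away from zero, and $|b|^2\le24\delta^2\to0$. Take the candidates $\theta x_1/3$ and $2\theta x_1/3$. An average with slope $\tilde\alpha_1$ has loss $(\tilde\alpha_1-\alpha_1)^2/12+|b|^2$. At either endpoint, $\xi_T=\theta^2/108+|b|^2$. On the event in (A.13), the loss is at least $\theta^2/48$, which exceeds $2\xi_T$ for large $T$. ∎
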